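# SHARP RATES FOR LOGISTIC RIDGE FUNCTION FIELDS WITH SPLINE WEIGHTS AND SPARE NEURONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frouin and Pelletier (2009) proved that least-squares ridge function fields are consistent and left their rates open. We consider logistic fields, and regression functions that are, locally in a modifier $t\in[0,1]^p$, networks of $K$ neurons with smooth weights. The local descriptions agree up to the order of the neurons. Suppose that $K+r$ neurons are fitted, where $r\le p-2$ and $K\ge 2r+2$, with spline weights of mesh $h$ and sufficiently high order. The worst squared $L_2$ approximation error then has exact order $h^{r+1}$, even for infinitely differentiable targets. For the extremal target, the best rate of truncated least squares is $n^{-(r+1)/(p+r+1)}$ up to a logarithm, among sieves with $o(n/\log^2 n)$ basis functions and an outer weight bound between $n$ and a power of $n$. With $p-1$ spare neurons the loss disappears. We also give a polynomial lower bound for every continuous basis, under a suitable design and polynomially bounded inner weights.

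*Index Terms* — Ridge function field, varying coefficients, lower bound, rate of convergence, least squares, covering space.

*AMS Classification:* 62G08, 62G20, 41A25.

## 1 Introduction

In ocean color remote sensing, a response $Y$ is predicted from radiances $X$ by a rule that changes with the viewing geometry $T$. A ridge function field models this rule as a network whose weights depend on the geometry:

$$f(x,t)=c_0(t)+\sum_{j=1}^N c_j(t)\,\sigma\big(\langle a_j(t),x\rangle+b_j(t)\big).\tag{1.1}$$

Frouin and Pelletier (2009) expand the weights in a basis. Building on the density theorems of Pelletier (2004), they prove that truncated least squares is strongly consistent. They leave rates open, and suggest that the separate roles of $x$ and $t$ could be exploited.

Consider the most favorable case for such an improvement. Suppose that near every $t\in[0,1]^p$ the regression function is exactly of the form (1.1), with $K$ neurons and $C^s$ weights. One would expect $K$ neurons with spline weights to give the rate $n^{-2s/(2s+p)}$ of Stone (1982), up to a logarithm.

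We show that this is false for the logistic function, and determine what holds instead. Neurons can be exchanged as $t$ travels around a loop, whereas (1.1) numbers them globally. We construct a $C^\infty$ target on which $K+r$ neurons with spline weights behave as if the smoothness were at most $(r+1)/2$, whenever $r\le p-2$ and $K\ge2r+2$. This lower bound on the approximation error allows weights of any size. A matching construction applies to every target whose local descriptions agree up to renumbering. We also bound the estimation error from below, which gives the exact exponent of least squares over the range of sieves in Theorem 2.2.

Qualitative obstructions to continuous labelling are well known. They underlie the work of Smale (1987) on root finding and the responsibility problem of set prediction (Zhang, Hare, and Prügel-Bennett, 2020; Hayes, Saitis, and Fazekas, 2023). Şimşek et al. (2021) show that one extra neuron connects the permuted parameterizations of a network. Martinez-Figueroa (2021) bounds from below the number of sets needed to cover a free $G$-space when no set contains two points of an orbit. Our Lemma 3.2 is of that type. Galanti and Wolf (2020) study approximation by networks whose weights are produced by another network. To our knowledge, the cost of the labelling obstruction in $L_2$ error and in sample size has not been determined before.

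Section 2 defines the target and states the results. Section 3 contains the proofs.

## 2 Ridge function fields with spare neurons

Let $\mathcal X=[0,1]^d$ and $\mathcal S=[0,1]^p$, with $d\ge1$ and $p\ge2$. Throughout, $\sigma(u)=1/(1+e^{-u})$. For an inner weight $w=(a,b)\in\mathbb R^{d+1}$, write $\sigma_w(x)=\sigma(\langle w,\bar x\rangle)$, where $\bar x=(x,1)$. Note that $\sigma_{-w}=1-\sigma_w$. A *field of width $N$* is a function (1.1) with measurable weights $c_j$ and $w_j=(a_j,b_j)$.

Fix integers $K\ge2$, $r\ge0$ and $s\ge2$, and put $N=K+r$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters and on the distribution, but not on the sample size or the number of basis functions.

For dyadic $h\le1$, consider the tensor-product B-splines on $\mathcal S$ with coordinate degree $s-1$ and knots $h\mathbb Z$. Those of a given mesh are continuous, nonnegative, and sum to one. List them level by level as $\Psi_1,\Psi_2,\dots$, and let $L\asymp h^{-p}$ be the number listed down to mesh $h$. Their span $\mathcal T(L)$ is the spline space of mesh $h$. Let $\mathcal T_\rho(L)$ consist of the combinations whose coefficients have $\ell_1$ norm at most $\rho$. The sieve of Frouin and Pelletier for this basis is

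$$\mathcal F(h,\rho)=\big\{f\text{ of width }N:\ w_j\in\mathcal T(L)^{d+1},\ \ c_0,c_j\in\mathcal T_\rho(L)\big\}.$$

Let $\mathcal M(K,s)$ be the class of functions

$$m(x,t)=\gamma_0(t)+\sum_{e\in\Pi^{-1}(t)}\gamma(e)\,\sigma_{v(e)}(x).\tag{2.1}$$

Here $\Pi:E\to\Omega$ is a $K$-sheeted covering of an open set $\Omega\subseteq\mathbb R^p$. The maps $\gamma_0:\mathbb R^p\to\mathbb R$, $\gamma:E\to\mathbb R$ and $v:E\to\mathbb R^{d+1}$ are $C^s$, and $\gamma$ has compact support. The sum is empty for $t\notin\Omega$. Thus $m$ is locally a field of width $K$ with $C^s$ weights, and the covering records how the neurons are renumbered.

We now define the extremal target. By repeated revolution of an interval, there is an open set $\Omega\subset(0,1)^p$ diffeomorphic to $(\mathbb R/\mathbb Z)^{p-1}\times(-3,3)$. Denote the coordinates of $t\in\Omega$ by $(\alpha_1,\dots,\alpha_{p-1},y)$. Put

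$$q=\min\{p-1,\lfloor K/2\rfloor\},\qquad v_i(\alpha)=(4i+\cos\pi\alpha,\,0,\dots,0,\,\sin\pi\alpha)\in\mathbb R^{d+1},$$

$$V(t)=\{v_i(\alpha_i),\,v_i(\alpha_i+1):1\le i\le q\}\cup\{(4i,0,\dots,0):q<i\le K-q\}.$$

The set $V(t)$ is well defined and has $K$ elements. Distinct points of $V(t)\cup-V(t)$ are at distance at least 2. One turn of $\alpha_i$ exchanges the members of the $i$th pair. Choose a smooth, compactly supported $\psi:(-3,3)\to[0,1]$ equal to 1 on $[-2,2]$, and set

$$m^*(x,t)=\psi(y)\sum_{v\in V(t)}\sigma_v(x),\tag{2.2}$$

with $m^*=0$ for $t\notin\Omega$. Then $m^*\in\mathcal M(K,s)$ for every $s$.

Finally, let $\varepsilon_r(h)=h^{r+1}+h^{2s}$ if $r\le p-2$, and $\varepsilon_r(h)=h^{2s}$ if $r\ge p-1$.

**Theorem 2.1** *(i) Let $m\in\mathcal M(K,s)$. For all small $h$ and all $\rho\ge Ch^{-p}$, some $f\in\mathcal F(h,\rho)$ satisfies*

$$\int_{\mathcal S}\sup_{x\in\mathcal X}|f(x,t)-m(x,t)|^2\,dt\le C\varepsilon_r(h).$$

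*(ii) Let $r<q$. Let $f$ be a field of width $K+r$ whose inner weights either all belong to $\mathcal T(L)^{d+1}$ or are all Lipschitz with constant $1/h$. Then*

$$\int_{\mathcal S}\int_{\mathcal X}\min\{1,|f-m^*|^2\}\,dx\,dt\ge c\,h^{r+1}.$$

For estimation, take $n$ independent copies of $(X,T,Y)$, with regression function $m$. Let $\mu$ be the law of $(X,T)$ on $\mathcal X\times\mathcal S$, and suppose that $|Y|\le\beta-1$ for a fixed $\beta$. Since the infimum need not be attained, let $m_n^\dagger\in\mathcal F(h_n,\rho_n)$ be any estimate whose empirical $L_2$ risk is within $n^{-2}$ of the infimum over this class. Let $m_n$ be its truncation to $[-\beta,\beta]$, and put

$$\mathcal E_n=\mathbb E\int|m_n-m|^2\,d\mu.$$

**Theorem 2.2** *Suppose that $h_n\to0$, that $h_n^{-p}\log^2n=o(n)$, and that $n\le\rho_n\le n^A$ for some fixed $A$. The following hold for large $n$.*

*(i) If $m\in\mathcal M(K,s)$ and $T$ has a bounded density, then*

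$$\mathcal E_n\le C\Big(\varepsilon_r(h_n)+\frac{\log n}{nh_n^p}\Big).$$

*(ii) Let $(X,T)$ be uniform and $Y=m^*(X,T)+\xi$, where $\xi$ is an independent symmetric random sign. If $r<q$ and $2s\ge r+1$, then*

$$\mathcal E_n\ge c\Big(h_n^{r+1}+\frac1{nh_n^p}\Big)\ge c\,n^{-(r+1)/(p+r+1)}.$$

In the setting of (ii), optimizing (i) gives $(\log n/n)^{(r+1)/(p+r+1)}$, so the exponent is exact. For $r\ge p-1$, it gives $(\log n/n)^{2s/(2s+p)}$.

For example, take $p=3$, $K\ge4$ and the target $m^*$. Up to logarithms, the best rate among these sieves is $n^{-1/4}$ with the correct number of neurons and $n^{-2/5}$ with one spare neuron, whatever the spline order. With two spare neurons, cubic splines already achieve $n^{-8/11}$.

The exponents in Theorem 2.2 are specific to the basis, and continuity is essential. With discontinuous piecewise polynomials, one can number the neurons separately on each cell and obtain squared error $O(h^{2s})$ with $r=0$. A weaker obstruction, however, holds for every continuous basis.

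**Theorem 2.3** *Let $r<q$, and let $\Psi_1,\Psi_2,\dots$ be any continuous functions on $\mathcal S$. There is a probability measure $\nu$ on $\mathcal S$ with the following property. For all $L,R\ge1$, every field $f$ of width $K+r$ whose inner weights are bounded by $R$ and have coordinates in the span of $\Psi_1,\dots,\Psi_L$ satisfies*

$$\int_{\mathcal S}\int_{\mathcal X}\min\{1,|f-m^*|^2\}\,dx\,\nu(dt)\ge c\,(LR)^{-C}.$$

*For $r=0$, the bound $cL^{-C}$ holds with no restriction on the size of the weights. In contrast, fields of width $K+q$ with the polynomial basis and bounded inner weights approximate $m^*$ uniformly, faster than any power of $1/L$.*

All three theorems concern a fixed width. They do not conflict with the consistency theorem of Frouin and Pelletier, in which the width tends to infinity.

## 3 Proofs

### 3.1 Technical Lemmas

The first lemma says that a bounded number of other neurons cannot imitate a given one, however large their weights. The use of complex poles comes from the identifiability literature (Fefferman, 1994; Vlačić and Bölcskei, 2021). The normalization by moments is familiar from finite mixtures (Heinrich and Kahn, 2018). For recent results on irreducible tanh networks, see Bioli et al. (2026) and Grohs and Trödler (2026). Here redundant neurons must be allowed.

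**Lemma 3.1** *Let $W_0$ be a compact subset of $W=\{(a,b):a\ne0\}$, and let $M\ge1$. There is $c>0$ with the following property. Suppose that $w_0\in W_0$, $0<\eta\le1$, and $|w_j\pm w_0|\ge\eta$ for both signs and all $1\le j\le M$. Then every function*

$$g=\mathrm{const}+\sum_{j=0}^M\lambda_j\sigma_{w_j},\qquad\lambda_0=1,$$

*satisfies $|g|\ge c\eta^M$ on a subset of $\mathcal X$ of measure at least $c$.*

**Proof.** Otherwise there is a sequence of such functions with $g/\eta^M\to0$ in measure. We omit the sequence index and pass to subsequences freely. Each $w_j$ either converges, or tends to infinity while $w_j/|w_j|$ converges. Using $\sigma_{-w}=1-\sigma_w$ for indices $j\ge1$, arrange that no two limits in $W$ are opposite. Denote the distinct limits in $W$ by $u_l$, with $w_0\to u_0$, and put $J_l=\{j:w_j\to u_l\}$.

*Step 1: the clusters.* For multi-indices $|\kappa|\le M$, set

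$$\mu_{l,\kappa}=\sum_{j\in J_l}\lambda_j(w_j-u_l)^\kappa,\qquad\Lambda=\max_{l,\kappa}|\mu_{l,\kappa}|.$$

The polynomial

$$P(w)=\prod_{j\in J_0\setminus\{0\}}\Big\langle w-w_j,\frac{w_0-w_j}{|w_0-w_j|}\Big\rangle$$

has degree at most $M$ and bounded coefficients. Hence

$$\eta^M\le P(w_0)=\sum_{j\in J_0}\lambda_jP(w_j)\le C\Lambda,$$

and $g/\Lambda\to0$ in measure. We may assume that $\mu_{l,\kappa}/\Lambda\to\mu^*_{l,\kappa}$. These limits are not all zero.

We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). To a smooth function and $M+1$ nodes, possibly repeated, it assigns a polynomial of degree at most $M$ that agrees with the function at the nodes. This polynomial depends continuously on the nodes, and is the Taylor polynomial when they coincide. Apply it to $w\mapsto\sigma_w(x)$ on each cluster. For every $x$, we obtain

$$\frac1\Lambda\sum_l\sum_{j\in J_l}\lambda_j\sigma_{w_j}(x)\longrightarrow G(x)=\sum_l\sum_{k=0}^MP_{l,k}(x)\,\sigma^{(k)}(\langle u_l,\bar x\rangle),$$

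where the polynomials $P_{l,k}(x)=\sum_{|\kappa|=k}\mu^*_{l,\kappa}\bar x^\kappa/\kappa!$ are not all zero. The remaining part $g_1$ of $g/\Lambda$, including the constant, therefore tends to $-G$ in measure.

*Step 2: the remaining neurons.* Each weight in $g_1$ tends to a point $(0,b)$ or to infinity. Choose an open ball in $\mathcal X$ on which $\langle u,\bar x\rangle\ne0$ for every limiting direction $u$ of a divergent weight. Change signs so that these affine functions are positive there.

The product $Q$ of the denominators $1+e^{-\langle w_j,\bar x\rangle}$ of $g_1$ then tends to a positive constant on the ball. Moreover, $Qg_1$ is a combination of at most $2^M$ exponentials of linear forms. Every matrix $[(Qg_1)(x_i+y_j)]$ thus has rank at most $2^M$.

Pass to an almost everywhere convergent subsequence. The rank bound holds for $[G(x_i+y_j)]$ for almost all $x_i$ in a smaller ball $O$ and almost all small $y_j$. By continuity, it holds for all such points. The small translates of $G$ therefore span a finite-dimensional space on $O$. This space contains all derivatives of $G$, as limits of finite differences.

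Consequently, in each direction $e$, the function $G$ satisfies a nontrivial linear differential equation with constant coefficients. It follows that $z\mapsto G(x+ze)$ extends to an entire function for every $x\in O$.

*Step 3: a pole.* Choose $x\in O$ and $e$ generically, and write $A_lz+B_l=\langle u_l,(x+ze,1)\rangle$. Then $A_l\ne0$, the pairs $\pm(A_l,B_l)$ are distinct, and no nonzero $P_{l,k}$ vanishes at $x$. Among the indices $l$ that contribute to $G$, take one with $|A_l|$ maximal.

For odd primes $\ell$, consider $z_\ell=(i\pi\ell-B_l)/A_l$. Another contributing index $l'$ can have a pole at $z_\ell$ only if $B_{l'}/A_{l'}=B_l/A_l$ and $\ell A_{l'}/A_l\in\mathbb Z$. The first condition forces $0<|A_{l'}/A_l|<1$, so the second holds for at most one prime.

Let $k$ be maximal with $P_{l,k}\ne0$. For all but finitely many $\ell$, the pole $z_\ell$ is not shared and $P_{l,k}(x+z_\ell e)\ne0$. Then $G(x+ze)$ has a pole of order $k+1$ at $z_\ell$, which contradicts Step 2. □

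For a field $f$ of width $N$ and $t\in\Omega$, define

$$\Delta(t)=\max_{v\in V(t)}\ \min_{1\le j\le N}\operatorname{dist}\big(w_j(t),\{v,-v\}\big).$$

Apply Lemma 3.1 to $m^*(\cdot,t)-f(\cdot,t)$, taking $M=N+K-1$ and a maximizing $v$ as $w_0$. Whenever $|y|\le2$, this gives

$$\int_{\mathcal X}\min\{1,|f(x,t)-m^*(x,t)|^2\}\,dx\ge c\min\{1,\Delta(t)\}^{2M}.\tag{3.1}$$

**Lemma 3.2** *Let $r<q$. Let $\Gamma\subset\Omega$ be a torus obtained by varying $\alpha_1,\dots,\alpha_{r+1}$ and fixing the other coordinates. If $w_1,\dots,w_{K+r}$ are continuous, then $\Delta\ge1$ at some point of $\Gamma$.*

**Proof.** Suppose that $\Delta<1$ on $\Gamma$. For $v\in V(t)$, give the index $j$ the weight $(1-\operatorname{dist}(w_j(t),\{v,-v\}))_+$. The $K$ sets of indices with positive weight are nonempty and pairwise disjoint. Let $\bar\jmath(v,t)$ be the weighted mean of the indices, and put

$$G_i=\bar\jmath(v_i(\alpha_i),t)-\bar\jmath(v_i(\alpha_i+1),t),\qquad1\le i\le r+1.$$

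The function $G_i$ is continuous on $\mathbb R^{r+1}$. It changes sign under a unit shift of $\alpha_i$ and is invariant under the other unit shifts. Thus $(G_i)$ is a section of the sum of the Möbius line bundles of the $r+1$ circle factors.

By the Whitney product formula, the top Stiefel–Whitney class of this sum is the product of the standard generators of $H^1(\Gamma;\mathbb Z/2)$, which is nonzero. Hence the section vanishes somewhere (Milnor and Stasheff, 1974, §4).

At such a point, each of the first $r+1$ pairs uses at least three indices, because two distinct singletons have different means. At least $K+r+1$ indices are used in all, a contradiction. □

For the upper bound, we cut the covering into pieces whose boundaries are in general position. Distances in $\mathbb R^p$ are now measured in the maximum norm, and $I(t,\omega)$ is the closed cube of center $t$ and radius $\omega$.

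**Lemma 3.3** *In (2.1), the support of $\gamma$ has a finite partition into Borel sets $P_1,\dots,P_J$ with the following properties. The map $\Pi$ is injective on a neighborhood of each $\overline{P_k}$. With $S_k=\Pi(P_k)$, the set*

$$Z_\omega=\{t:I(t,\omega)\text{ meets more than }K+r\text{ of the }S_k\}$$

*has measure $O(\omega^{r+1})$ as $\omega\to0$. If $r\ge p-1$, it is empty for small $\omega$.*

**Proof.** Let $D=\Pi(\operatorname{supp}\gamma)$, and choose an open set $\Omega'\supset D$ with compact closure in $\Omega$. Cover $\Pi^{-1}(\overline{\Omega'})$ by sets $\tilde U_1,\dots,\tilde U_J$, each of which is one sheet above an open box $U_k$ with closure in $\Omega$. Enlarge the boxes slightly so that the $2pJ$ hyperplanes containing their facets are distinct. Put $P_k^0=\tilde U_k\setminus\bigcup_{l<k}\tilde U_l$.

Let $I\subset\Omega$ be homeomorphic to a cube and meet $j$ of the hyperplanes. We claim that at most $K+j$ of the sets $\Pi(P^0_k)$ meet $I$. On each of the $K$ sheets above $I$, set aside the piece of largest index that meets it. For any other piece $P_k^0$ meeting that sheet, the sheet meets $\tilde U_k$ but is not contained in it. By connectedness, $I$ meets $\partial U_k$. Different indices give different hyperplanes, which proves the claim.

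For $r\le p-2$, take $P_k=P_k^0\cap\operatorname{supp}\gamma$. A small cube cannot meet two parallel hyperplanes of the family. Each point of $Z_\omega$ is therefore within $\omega$ of $D$ and of $r+1$ mutually orthogonal hyperplanes. This gives the measure bound.

Now let $r\ge p-1$. Only finitely many points of $\Omega'$ lie on $p$ hyperplanes. Each component of $\Omega'$ contains an open set disjoint from $D$. Since $p\ge2$, a compactly supported isotopy of $\Omega'$ moves all these points out of $D$. Let $H$ be the inverse of its final map, so that each point of $H(D)$ lies on at most $p-1$ hyperplanes.

Being isotopic to the identity, $H$ lifts to a homeomorphism $\tilde H$ of $\Pi^{-1}(\Omega')$. Take $P_k=\tilde H^{-1}(P_k^0)\cap\operatorname{supp}\gamma$. If $I$ is a sufficiently small cube meeting $D$, compactness shows that $H(I)$ meets at most $p-1$ hyperplanes. The claim, applied to $H(I)$, gives $Z_\omega=\emptyset$.

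In both cases, injectivity near $\overline{P_k}$ follows by considering the sheet above a slightly larger box. □

### 3.2 Proof of Theorem 2.1

*Part (i).* We use a standard local spline quasi-interpolant $Q_h$ based on point values (Lyche and Schumaker, 1975). It is linear and reproduces polynomials of coordinate degree less than $s$. The B-spline coefficients of $Q_hg$ are at most $C\sup|g|$ in absolute value. For $\delta=C_0h$, with a suitable constant $C_0$,

$$|Q_hg(t)|\le C\sup_{I(t,\delta)}|g|.$$

In particular, $Q_hg(t)=g(t)+O(h^s)$ if $g$ has bounded $C^s$ norm on $I(t,\delta)$.

Take the nonempty pieces of Lemma 3.3. Through the local inverse of $\Pi$, the map $v$ defines a $C^s$ function $v^k$ near $\overline{S_k}$. Define $\gamma^k$ from $\gamma$ in the same way on $S_k$, and let it vanish elsewhere.

We assign neurons to pieces by a rule modelled on systematic sampling (Madow, 1949). Put $\omega=4J(N+1)\delta$ and $\phi_k(u)=(1-\operatorname{dist}(u,S_k)/\omega)_+$. For $u\in S_k$, define the label

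$$\ell_k(u)=1+\Big\lfloor\frac{N+1}{N}\sum_{i<k}\phi_i(u)\Big\rfloor.$$

If $u\notin Z_\omega$, the sum is at most $N-1$, so $\ell_k(u)\le N$.

Next, let $k<l$, $u\in S_k$, $u'\in S_l$ and $|u-u'|\le4\delta$. Each $\phi_i$ is $1/\omega$-Lipschitz and $\phi_k(u)=1$. Hence

$$\sum_{i<l}\phi_i(u')-\sum_{i<k}\phi_i(u)\ge1-\frac{4J\delta}{\omega}=\frac N{N+1},$$

and therefore

$$\ell_l(u')>\ell_k(u).\tag{3.2}$$

For $1\le j\le N$, let $S_{kj}=\{u\in S_k:\ell_k(u)=j\}$. Set $\tilde w_j(t)=v^k(t)$ if $I(t,2\delta)$ meets $S_{kj}$, and $\tilde w_j(t)=0$ if there is no such $k$. By (3.2), this is unambiguous. Define $f$ by

$$c_0=Q_h\gamma_0,\qquad c_j=\sum_kQ_h(\gamma^k\mathbf 1_{S_{kj}}),\qquad w_j=Q_h\tilde w_j.$$

All spline coefficients are bounded. Thus $f$ is bounded uniformly in $h$ and belongs to $\mathcal F(h,Ch^{-p})$.

Fix $t\in\mathcal S\setminus Z_{2\omega}$. If $Q_h(\gamma^k\mathbf 1_{S_{kj}})(t)\ne0$, then $I(t,\delta)$ meets $S_{kj}$. In that case $\tilde w_j=v^k$ on all of $I(t,\delta)$, so $w_j(t)=v^k(t)+O(h^s)$. Also, $I(t,\delta)$ is disjoint from $Z_\omega$, so every label on this cube is at most $N$. Summing over $j$ gives, uniformly in $x$,

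$$f(x,t)=\gamma_0(t)+\sum_{k:\,S_k\cap I(t,\delta)\ne\emptyset}Q_h\gamma^k(t)\,\sigma_{v^k(t)}(x)+O(h^s).$$

If the sum is empty, then $m(x,t)=\gamma_0(t)$. Otherwise, for small $h$, the part of each piece above $I(t,\delta)$ lies in a single sheet. Consider the sheet through $e\in\Pi^{-1}(t)$. Its pieces satisfy $v^k(t)=v(e)$, and their functions $\gamma^k$ add up to the $C^s$ function that $\gamma$ defines on this sheet. By linearity, their coefficients $Q_h\gamma^k(t)$ add up to $\gamma(e)+O(h^s)$.

Thus $f-m=O(h^s)$ outside $Z_{2\omega}$, and $f-m=O(1)$ on it. Lemma 3.3 completes the proof of (i).

*Part (ii).* First consider spline weights. Since the spline spaces are nested, we may assume that $h$ is small. Call a closed grid cell *critical* if it contains a point $t_0\in\Omega$ with $|y|\le1$ and $\Delta(t_0)\ge1$.

The tori of Lemma 3.2 with $|y|\le1$ are indexed by $(\mathbb R/\mathbb Z)^{p-r-2}\times[-1,1]$. Each meets a critical cell. The indices of the tori meeting a given cell form a set of diameter $O(h)$, and hence of measure $O(h^{p-r-1})$. There are therefore at least $ch^{r+1-p}$ critical cells.

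On a critical cell we have $|y|\le2$, and $V(t)$ consists of $K$ branches with uniformly bounded derivatives. Choose a branch $v(t)$ such that $|w_j(t_0)\pm v(t_0)|\ge1$ for every $j$ and both signs. Each of the $2N$ maps $t\mapsto w_j(t)\pm v(t_0)$ is a polynomial of bounded degree on the cell, with supremum norm at least 1.

There is $\eta\in(0,1)$, independent of $h$, such that any such polynomial has norm at most $2\eta$ on at most a fraction $1/(4N)$ of the cell. To see this, rescale to the unit cube and to supremum norm one. If no such $\eta$ existed, compactness would give a nonzero polynomial vanishing on a set of positive measure.

On at least half of the cell, all $2N$ norms thus exceed $2\eta$. Since $|v(t)-v(t_0)|\le\eta$ for small $h$, we have $\Delta\ge\eta$ there. By (3.1), each critical cell contributes at least $ch^p$ to the integral. The total is at least $ch^{r+1}$.

For Lipschitz weights, use a grid whose mesh is a sufficiently small constant multiple of $h$. Then $\Delta\ge1/2$ throughout each critical cell, and the same count applies. □

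### 3.3 Proof of Theorem 2.2

Write $h=h_n$, $\rho=\rho_n$ and $\kappa_n=L\log n/n$. Let $\mathbb P_n$ denote the empirical mean, and set

$$D_n(g)=\mathbb P_n(Y-g)^2-\mathbb P_n(Y-m)^2,\qquad\mathcal A_n=\inf_{f\in\mathcal F(h,\rho)}\int|f-m|^2d\mu.$$

Let $\mathcal G$ be the truncated sieve, and let $\mathcal N(u)$ be the supremum over samples of its empirical $L_1$ covering number at radius $u$. Lemma 3.1 of Frouin and Pelletier (2009) gives $\log\mathcal N(u)\le CL\log(C\rho/u)$ for small $u$. Theorems 11.4 and 11.6 of Györfi, Kohler, Krzyżak, and Walk (2002) give, with $c$ depending only on $\beta$,

$$\mathbb P\Big\{\exists g\in\mathcal G:\int|g-m|^2d\mu>2D_n(g)+u\Big\}\le14\,\mathcal N(cu)e^{-cnu},$$

$$\mathbb P\Big\{\exists g\in\mathcal G:\mathbb P_n|g-m|>2\int|g-m|\,d\mu+u\Big\}\le4\,\mathcal N(cu)e^{-cnu}.$$

For $u=C\kappa_n$, both probabilities are at most $1/n$. Since the functions involved are bounded,

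$$\mathcal E_n\le2\,\mathbb ED_n(m_n)+C\kappa_n,\qquad\mathbb E\,\mathbb P_n|m_n-m|\le2\sqrt{\mathcal E_n}+C\kappa_n.\tag{3.3}$$

The assumption $|Y|\le\beta-1$ implies $(Y-m_n^\dagger)^2\ge(Y-m_n)^2+2|m_n^\dagger-m_n|$. Hence

$$\mathbb ED_n(m_n)+2\,\mathbb E\,\mathbb P_n|m_n^\dagger-m_n|\le\mathbb ED_n(m_n^\dagger)\le\mathcal A_n+n^{-2}.\tag{3.4}$$

It follows that $\mathcal E_n\le2\mathcal A_n+C\kappa_n$. As $\rho\ge n\ge Ch^{-p}$ for large $n$, Theorem 2.1(i) proves part (i).

The first inequality in (3.3) also gives $\mathbb ED_n(m_n)\ge-C\kappa_n$. Combining this with (3.4) and the second inequality in (3.3), we find

$$\mathbb E\,\mathbb P_n|m_n^\dagger-m|\le2\sqrt{\mathcal E_n}+\mathcal A_n+C\kappa_n.\tag{3.5}$$

We turn to part (ii). Since $|m_n-m|\ge\min\{1,|m_n^\dagger-m|\}$, Theorem 2.1(ii) gives $\mathcal E_n\ge ch^{r+1}$. As $2s\ge r+1$ and $\mathcal E_n$ is bounded,

$$\mathcal A_n\le Ch^{r+1}\le C\mathcal E_n\le C\sqrt{\mathcal E_n}.\tag{3.6}$$

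It remains to show that $\mathcal E_n\ge cL/n$. Let $B_k$ be the B-splines of mesh $h$, and put

$$U_k=\sum_{i=1}^n\xi_iB_k(T_i),\qquad\varphi=\sum_k\operatorname{sign}(U_k)B_k.$$

Then $|\varphi|\le1$ and $\varphi\in\mathcal T_L(L)$. Since $L\le n$, we have $\mathbb EU_k^2\ge cn/L$ and $\mathbb EU_k^4\le C(n/L)^2$. Hölder's inequality gives $\mathbb E|U_k|\ge c\sqrt{n/L}$, so

$$\mathbb E\,\mathbb P_n(\xi\varphi)\ge c\sqrt{L/n}.\tag{3.7}$$

Let $g=\varphi-(L/\rho)m_n^\dagger$. The field $m_n^\dagger+g/n$ belongs to $\mathcal F(h,\rho)$. Indeed, all outer weights are multiplied by $1-L/(n\rho)$, and a term of coefficient norm at most $L/n$ is added to $c_0$. Near-minimality gives

$$\frac2n\,\mathbb P_n\big[(Y-m_n^\dagger)g\big]\le\frac{1+\mathbb P_ng^2}{n^2}.$$

Comparison with the zero field shows that $\mathbb P_n(m_n^\dagger)^2\le C$. Therefore

$$\mathbb P_n\big[(Y-m_n^\dagger)\varphi\big]\le C/n+CL/\rho\le CL/n.$$

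Write $\xi=(Y-m_n^\dagger)+(m_n^\dagger-m)$ in (3.7), and apply (3.5) and (3.6). This yields

$$c\sqrt{L/n}\le C\sqrt{\mathcal E_n}+C\kappa_n.$$

By assumption, $\kappa_n=o(\sqrt{L/n})$. Hence $\mathcal E_n\ge cL/n$, which proves the first inequality in (ii). The second follows by minimizing over $h$. □

### 3.4 Proof of Theorem 2.3

Fix a torus $\Gamma$ as in Lemma 3.2, with $y=0$. For $t\in\Gamma$, let

$$F(t)=\sum_{v\in V(t)}\prod_{j=1}^N|w_j(t)-v|^2\,|w_j(t)+v|^2.$$

This is a polynomial of degree at most $4N$ in the $N(d+1)L$ basis coefficients of the inner weights. Its coefficients are continuous functions of $t$. All the functions $F$ therefore lie in one subspace of $C(\Gamma)$, of dimension $D_L\le CL^{4N}$.

Choose $t_1,\dots,t_{D_L}\in\Gamma$ to maximize the absolute determinant of the evaluation matrix of a basis of this subspace. By Cramer's rule, $\sup_\Gamma|F|\le\sum_i|F(t_i)|$. Lemma 3.2 gives $\sup_\Gamma F\ge1$, so $F(t_i)\ge1/D_L$ for some $i$. On the other hand, $F\le CR^{4N}\min\{1,\Delta\}^2$. It follows that

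$$\min\{1,\Delta(t_i)\}\ge c(LR)^{-2N}.\tag{3.8}$$

Let $\nu_L$ be uniform on these $D_L$ points, and put $\nu=\sum_{L\ge1}\nu_L/(L(L+1))$. Then (3.1) and (3.8) prove the lower bound.

If $r=0$ and $\Delta(t_i)<1$, each of the $K$ inner weights at $t_i$ lies within distance 1 of $V(t_i)\cup-V(t_i)$. So for $r=0$, inequality (3.8) holds with a constant in place of $R$.

For the last assertion, take a smooth partition of unity $\chi_1,\chi_2,\chi_3$ on $\mathbb R/2\mathbb Z$, subordinate to open arcs of length less than 1. At most one lift $\tilde\alpha$ of $\alpha_i$ lies in each arc. The $i$th pair in (2.2) is thus the sum of three neurons, with outer weights $\psi(y)\chi_k(\tilde\alpha)$ and inner weights $v_i(\tilde\alpha)$. Extend the outer weights by zero, and extend the inner weights using smooth cutoffs equal to one on the supports of the outer weights.

This represents $m^*$ exactly as a field of width $K+q$ with $C^\infty$ weights on $\mathbb R^p$. By Jackson's theorem, polynomials approximate these weights uniformly on $\mathcal S$, faster than any negative power of the degree. □
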